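# The Gain and the Price of Gradient-Norm Filtering under Corrupted Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often protected from corrupted labels by discarding suspicious examples at each step. Liu et al. (2021) proposed to rank the examples by their loss-layer gradient norm in place of their loss. We determine what this change gains and what it costs.

For softmax regression with $q$ classes and orthogonal inputs, we find the noise level up to which each filter recovers the clean labels. It is exactly $1/q$ for the loss and $1-\sqrt{(q-1)/(2q)}>0.29$ for the gradient norm. Without a warm-up, the two levels are $(1+o(1))\log\log q/\log q$ and $1/2-\Theta(1/\log q)$. A gradient estimation bound exhibits the same mechanism in arbitrary networks.

We then classify the bounded, almost everywhere continuous update rules that act at the loss layer. Each is a gradient, is monotone up to sign, or is *universal*: on a suitable dataset, an affine model trained with it follows any prescribed vector field. It follows that every ranking that tolerates more noise than $1/q$ is universal and can cycle forever.

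## 1 Introduction

Training labels are often wrong, and flexible models fit the wrong labels along with the right ones. A popular defense assigns a score to each example and leaves the highest scores out of the gradient step. In self-paced learning (SPL) and its descendants, the score is the loss (Kumar et al., 2010; Han et al., 2018; Shen and Sanghavi, 2019). In the algorithm PRL(L) of Liu et al. (2021), it is the norm of the gradient of the loss with respect to the logits.

For cross entropy with prediction $p$ and label $y$, these scores are $-\log p_y$ and $\|p-e_y\|$. Liu et al. show that they can order two examples differently, and they prove an $O(\epsilon)$ gradient error for PRL(L) at corruption rate $\epsilon$. This bound cannot tell the methods apart. Since

$$1-p_y\le\|p-e_y\|\le\sqrt2\,(1-p_y),\tag{1}$$

their argument gives the same bound for SPL up to a factor $\sqrt2$. Yet in their CIFAR-100 experiments with pair-flip noise, SPL gains essentially nothing over unfiltered training, while PRL(L) gains between five and ten points.

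There is also a structural difference. SPL decreases an objective, the trimmed loss, and no such objective is known for PRL(L).

This paper shows that the two differences are linked. The loss treats an input that has not been learned yet as more suspicious than a wrong label that has been partly fitted. SPL can therefore spend its whole budget on unlearned inputs, which then stay unlearned. The gradient norm avoids this up to a constant noise level, however many classes there are (Theorems 1 and 2). Any score that improves on the loss in this way loses its objective, and its dynamics can be arbitrary (Corollary 2). We derive this from a classification of loss-layer rules (Theorems 3 and 4), which also applies to reweighting and label correction.

## 2 Background

The objective behind SPL was studied by Meng et al. (2017), and Shen and Sanghavi (2019) analyzed iterative trimming in generalized linear models. Gui et al. (2021) justified the small-loss criterion for predictors close to the minimizer of the noisy risk. Our question concerns predictors that have learned only part of the data. That small-loss selection can starve hard or rare examples is a known concern (Xia et al., 2022). The score $\|p-e_y\|$ is also used for data pruning (Paul et al., 2021), and logit margins are used to detect wrong labels (Pleiss et al., 2020). We know of no earlier proof that the gradient norm tolerates more noise than the loss.

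Several methods prescribe the loss-layer gradient directly (Wang et al., 2019). The closest result to our classification is due to Song et al. (2021), who showed that one such rule, the clipped softmax gradient, is not a gradient field. That property alone does not prevent convergence, as monotone operators show. Universality is known for particular dynamics in ecology and games (Smale, 1976; Andrade et al., 2021). We identify every obstruction to it within a whole class of algorithms.

Our proof starts from the duality method of Cybenko (1989) and the smoothing method of Leshno et al. (1993). The added difficulties are that examples can only be combined with positive coefficients, and that the same Jacobian determines both what an example reads and what it updates. Theorem 4 is similar in spirit to the theorem of Roberts (1979) in mechanism design.

## 3 Methodology

There are $q\ge3$ classes. For logits $z\in\mathbb R^q$, write
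$$p=\mathrm{softmax}(z),\qquad \ell(z,y)=-\log p_y,\qquad r(z,y)=\nabla_z\ell(z,y)=p-e_y.$$
Vector norms are Euclidean and logarithms are natural. We often use

$$\|r(z,y)\|^2=1-2p_y+\|p\|^2,\qquad \|p\|^2\le\max_jp_j.\tag{2}$$

**Definition 1 (Score and filter).** A *score* is a function $s(z,y)$ that is continuous in $z$, is invariant under renaming the classes, and has level sets of Lebesgue measure zero. Its *filter* at drop rate $\tau$ gives the examples weights in $[0,1]$ and keeps total mass $1-\tau$. No example of positive weight may have a higher score than an example of weight below one. SPL uses $s=\ell$, and PRL(L) uses $s=\|r\|$.

The update is always the weighted cross-entropy gradient. Our question is: *how much noise can a score remove, and which scores still minimize something?*

In Sections 3.1 and 3.2, the data form a finite distribution. Input $x$ has mass $\pi_x>0$, true class $c(x)$ and label proportions $\eta_x$. The examples are the pairs $(x,y)$ with positive mass $\pi_x\eta_x(y)$.

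**Assumption 1 ($\epsilon$-Bounded noise).** Every input satisfies $\eta_x(c(x))\ge1-\epsilon$, where $0<\epsilon<1/2$.

This is the multiclass form of the condition of Massart and Nédélec (2006). The wrong labels may depend arbitrarily on the input. The assumption is stronger than that of Liu et al., who bound only the total corrupted mass. We write $\bar\epsilon\le\epsilon$ for this mass and put $\rho=\epsilon/(1-\epsilon)$.

### 3.1 Robust Gradient Estimation under Bounded Noise

Consider any differentiable network, with logits $z_x(\theta)$ and Jacobians $W_x$ satisfying $\|W_x\|_{op}\le C$. Let $\alpha_x=r(z_x,c(x))$ be the clean loss-layer gradient. The loss on the uncorrupted examples and the filtered gradient are

$$\phi=\sum_x\pi_x\eta_x(c(x))\,\ell(z_x,c(x)),\qquad \hat g=\sum_{x,y}\pi_x\eta_x(y)\,w_{xy}\,W_x^\top r(z_x,y).$$

**Theorem 1 (Gradient Estimation Error).** *Let $\nu$ be the mass of wrong labels kept by PRL(L) at drop rate $\bar\epsilon$. For every $k\ge0$,*

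$$\nu\le\max\Big\{\epsilon\cdot\pi\big(\|\alpha_x\|\ge\sqrt2-k\big),\ \pi\big(\|\alpha_x\|>k\big)\Big\},\qquad\|\hat g-\nabla\phi\|\le2\sqrt2\,C\nu .$$

Take $k=1$. By (2), the second term counts only inputs on which some wrong class is more than twice as likely as the true one. Inputs that are merely unlearned enter through the first term, where their mass is multiplied by $\epsilon$.

Under a tangent-space margin condition, as in Ji and Telgarsky (2020), this makes the bias small *relative* to the gradient. Relative bias leaves no error floor (Ajalloeian and Stich, 2020).

**Corollary 1 (Robust Optimization without an Error Floor).** *Let $\phi$ be $L$-smooth, and run PRL(L) at drop rate $\bar\epsilon$ with step size $1/L$. Suppose that at every iterate $\|W_x\|_{op}\le C$ and $\|\alpha_x\|\le1$ for all $x$, and that some unit vector $u$ satisfies*
$$(W_xu)_{c(x)}-(W_xu)_y\ge\mu\qquad\text{for all $x$ and all } y\ne c(x).$$
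*If $\rho\le\mu/(20C)$, then*
$$\min_{t<T}\|\nabla\phi(\theta_t)\|^2\le\frac{8L\,\phi(\theta_0)}{3T}.$$

**Remark 1.** Both statements fail for SPL. Let $1/q<\epsilon\le1/30$. Take two inputs of masses $1-\epsilon$ and $\epsilon$, both with label proportions $\eta=(1-\epsilon,\epsilon,0,\dots,0)$, and let their logits be the parameters. Start with a prediction very close to $\eta$ on the first input and the uniform prediction on the second.

Theorem 1 gives $\nu\le\epsilon^2$ for PRL(L). SPL drops exactly the second input, so it has $\nu=\epsilon(1-\epsilon)$. Its steps decrease $\mathrm{KL}(\eta\|p)$ on the first input, so it repeats this selection forever, and $\|\nabla\phi\|\ge\epsilon/2$ at all times. The hypotheses of Corollary 1 hold along this run with $C=L=1$ and $\mu=1/\sqrt2$.

### 3.2 Exact Noise Tolerance of the Two Rankings

Like the analysis of Liu et al., Corollary 1 assumes a bound on $\|\alpha_x\|$ along the run. For softmax regression with orthogonal inputs, we can remove this assumption and find sharp thresholds. Training from zero takes the form

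$$z_x^0=0,\qquad z_x^{t+1}=z_x^t-\gamma_x\sum_y\eta_x(y)\,w^t_{xy}\,r(z_x^t,y).\tag{3}$$

The speed $\gamma_x\in(0,1]$ is the product of the learning rate, the mass of the input and its squared norm.

We allow a warm-up of any finite length $T_0\ge1$. The drop rate is zero at step $0$, when all scores tie. It is arbitrary in $[0,\bar\epsilon]$ for $0<t<T_0$, and equals $\bar\epsilon$ for $t\ge T_0$. A *cold start* means $T_0=1$.

**Definition 2 (Tolerance).** A run *recovers* if, from some step on, it keeps exactly the correct labels. The *tolerance* of a score is the supremum of the $\epsilon<1/2$ for which every run of (3) under Assumption 1 recovers, or zero if there is no such $\epsilon$. The *cold-start tolerance* considers only cold starts.

**Theorem 2 (Noise Tolerance).** *The tolerances are as follows, with asymptotics as $q\to\infty$.*

| Score | Tolerance | Cold-start tolerance |
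|---|---|---|
| Loss (SPL) | $\dfrac1q$ | $(1+o(1))\dfrac{\log\log q}{\log q}$ |
| Gradient norm (PRL(L)) | $1-\sqrt{\dfrac{q-1}{2q}}$ | $\dfrac12-\Theta\Big(\dfrac1{\log q}\Big)$ |

*Moreover, every score that is a function of the loss, monotone or not, has tolerance at most $1/q$.*

From a cold start, adding classes thus drives the two methods to opposite extremes, $0$ and $1/2$. All the failures occur with two inputs and pair-flip noise.

**Remark 2.** Tolerance measures the quality of the selection. It does not measure accuracy, since for both filters the true class in (3) has the largest logit after one step. For the same reason, the margin score $\max_{j\ne y}z_j-z_y$ has tolerance $1/2$ (Appendix A.2).

### 3.3 A Trichotomy for General Loss-Layer Rules

We now turn to the cost. We consider any method that looks at the logits and labels of a mini-batch and decides which vector to backpropagate.

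**Definition 3 (Loss-layer rule).** Let $m\ge1$ be the batch size and let $N=mq$. A *rule* is a family of bounded, almost everywhere continuous maps $F_{\mathbf y}:\mathbb R^N\to\mathbb R^N$, one for each label vector $\mathbf y$.

A *dataset* is a finite list of batches. Batch $j$ has labels $\mathbf y_j$ and logits $W_j\theta+o_j$, with $\theta\in\mathbb R^d$. The average update on $n$ batches is

$$G(\theta)=\frac1n\sum_{j=1}^nW_j^\top F_{\mathbf y_j}(W_j\theta+o_j).$$

The rule is *universal* if, for every $d$, every continuous vector field $V$ on the closed unit ball of $\mathbb R^d$ and every $\delta>0$, some dataset and some $\lambda>0$ satisfy $\|\lambda G-V\|\le\delta$ throughout the ball.

The factor $\lambda$ only rescales the learning rate. The model is affine, as a linearized network is, so every individual cross-entropy loss is convex in $\theta$. Recall that $F$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$.

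**Theorem 3 (Trichotomy).** *Every rule has at least one of the following properties.*

1. *Each $F_{\mathbf y}$ is almost everywhere the gradient of a Lipschitz function.*
2. *All the maps $F_{\mathbf y}$, or all the maps $-F_{\mathbf y}$, are monotone on their points of continuity.*
3. *The rule is universal.*

For a continuous rule, $G$ inherits property 1 or 2 on every dataset, so each of them excludes property 3. These are therefore exactly the obstructions to universality. The theorem uses nothing about cross entropy.

### 3.4 Uniqueness of Ranking by the Loss

A *selection rule* has the form $F_{\mathbf y}=(w_i\,r(z_i,y_i))_{i\le m}$. Here $w\in\{0,1\}^m$ may be any function of the batch that is locally constant outside a closed null set. For such rules, the monotone case adds nothing.

**Theorem 4 (Dichotomy for Selection Rules).**

*(a) If a selection rule is not universal, then for each $\mathbf y$ there is a Lipschitz function $\Psi$ on $(0,\infty)^m$ such that, almost everywhere,*
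$$w=\nabla\Psi\big(\ell(z_1,y_1),\dots,\ell(z_m,y_m)\big).$$

*(b) Let $1\le j<m$. The rule that drops the $j$ highest scores of each batch is universal if and only if the score is not a strictly monotone function of the loss.*

Only two rankings escape universality: keeping the smallest losses and keeping the largest.

Part (a) also applies to rules that see only the losses. For example, fix $1<\kappa<m$ and drop every example whose loss exceeds $\kappa$ times the batch mean $\bar\ell$. Across the hyperplane $\ell_i=\kappa\bar\ell$, the vector $w$ jumps by $e_i$, which is not normal to that hyperplane. So $w$ is not a gradient, and this rule is universal.

### 3.5 Combining Tolerance with Universality

Definition 3 uses fixed batches. We can also let $G$ be the update obtained by filtering the whole dataset at a fixed rate $\tau\in(0,1)$. A third option is the expected update on $m$ independently sampled examples, of which $j$ are dropped, with $1\le j<m$. Ties are broken by position in the dataset.

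**Corollary 2 (Tolerance Forces Universality).** *Every score with tolerance above $1/q$, including the gradient norm, is universal with fixed batches, with the full batch and with random batches.*

*In each case there are a dataset, an open set of starting points and a $\gamma_*>0$ such that the iteration $\theta_{t+1}=\theta_t-\gamma_tG(\theta_t)$ circles forever, with $\|G(\theta_t)\|$ bounded away from zero, whenever $0<\gamma_t\le\gamma_*$ and $\sum_t\gamma_t=\infty$.*

Thus PRL(L) has no hidden objective, and smaller step sizes do not restore convergence. This is consistent with the guarantee of Liu et al., which allows the iterates to keep moving. The datasets in Corollary 2 are worst-case, and the proof does not bound their size.

## 4 Comparison against Published Experimental Results

We ran no experiments. The following CIFAR-100 test accuracies are from Table 2 of Liu et al. (2021).

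| Corruption | Standard | SPL | PRL(L) |
|---|---|---|---|
| Pair-flip 25% | 40.37 | 40.48 | 47.57 |
| Pair-flip 35% | 34.07 | 34.17 | 43.32 |
| Pair-flip 45% | 27.66 | 27.55 | 33.31 |
| Symmetric 30% | 32.83 | 44.37 | 46.40 |
| Symmetric 50% | 20.47 | 37.89 | 38.38 |

The failure in Remark 1 needs a single wrong label whose proportion exceeds $1/q$. This holds in all the pair-flip rows and in neither symmetric row, and SPL fails to help in exactly the former. The pattern agrees with our analysis, although Theorem 2 does not cover these networks.

## 5 Conclusion

In the model (3), ranking by the gradient norm raises the tolerated noise from $1/q$ to a constant. Among filters of the cross-entropy gradient, any such improvement forces universal dynamics.

Two questions remain. The first is how the thresholds of Theorem 2 change when the inputs are correlated. The second is which natural conditions on the data rule out the cycles of Corollary 2 without assumptions on the trajectory.

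## Appendix

### A.1 Proof of Theorem 1 and Corollary 1

The kept mass equals the mass of correct labels, so the mass of dropped correct labels is also $\nu$. Every example has gradient norm at most $\sqrt2C$. Hence $\|\hat g-\nabla\phi\|\le2\sqrt2C\nu$.

Suppose some kept wrong label has $\|r\|>k$. Then every dropped correct label has $\|\alpha_x\|>k$, so $\nu\le\pi(\|\alpha_x\|>k)$. Otherwise, every kept wrong pair $(x,y)$ satisfies

$$\sqrt2=\|e_y-e_{c(x)}\|\le\|\alpha_x\|+\|r(z_x,y)\|\le\|\alpha_x\|+k.\tag{4}$$

Assumption 1 then gives $\nu\le\epsilon\,\pi(\|\alpha_x\|\ge\sqrt2-k)$. This proves the theorem.

For the corollary, let $\beta=\pi(\|\alpha_x\|\ge\sqrt2-1)$. The margin condition and (1) give

$$\|\nabla\phi\|\ge-\langle\nabla\phi,u\rangle\ge\mu(1-\epsilon)\sum_x\pi_x\big(1-p_{c(x)}(z_x)\big)\ge\mu(1-\epsilon)\beta\,\frac{\sqrt2-1}{\sqrt2}.$$

Theorem 1 with $k=1$ therefore yields
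$$\|\hat g-\nabla\phi\|\le2\sqrt2C\epsilon\beta\le\frac{10C\rho}{\mu}\|\nabla\phi\|\le\frac12\|\nabla\phi\|.$$
By smoothness, one step lowers $\phi$ by at least
$$\frac1{2L}\big(\|\nabla\phi\|^2-\|\hat g-\nabla\phi\|^2\big)\ge\frac3{8L}\|\nabla\phi\|^2.$$
Sum over $t<T$ and use $\phi\ge0$. ∎

### A.2 Proof of Theorem 2: Recovery

Fix an input with true class $c$, and let $\Delta$ denote the change in one step. Put $a=\gamma_x\eta_x(c)w_{xc}$. For $y\ne c$, put $b_y=\gamma_x\eta_x(y)w_{xy}$ and $M_y=z_c-z_y$, and let $b=\sum_{y\ne c}b_y$. Then $a+b\le1$ and

$$\Delta z=a(e_c-p)+\sum_{y\ne c}b_y(e_y-p),\qquad\Delta M_y=a-b_y-(a+b)(p_c-p_y).\tag{5}$$

We also use the identity

$$p_i-p_j=(p_i+p_j)\tanh\frac{z_i-z_j}2.\tag{6}$$

Let $r_0=\sqrt{1-1/q}$ be the gradient norm at the uniform prediction.

**Lemma 1.** *The following hold for both filters.*

1. *For $t\ge1$, all $M_y>0$.*
2. *At every step $b\le\rho a$, and $b>0$ implies $w_{xc}=1$.*
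3. *For $t\ge T_0$, a kept wrong label $y$ has $p_y>1/q$ under SPL, and $\|r(z,y)\|<r_0$ under PRL(L).*

*Proof.* At step $0$ everything is kept. So claim 2 holds there, and $M_y=a-b_y>0$ afterwards.

If all $M_y>0$, the correct label has a strictly lower score than every wrong label of the same input. This gives claim 2 at that step. By (5) and (6), the next margin is at least $M_y/2+a-b_y>0$. Claims 1 and 2 follow by induction.

By claim 1 and (2), every correct label has $p_c>1/q$ and $\|r\|^2\le1-p_c<r_0^2$. For $t\ge T_0$, keeping a wrong label forces some correct label to have weight below one. The score of the wrong label is at most the score of that correct label, which gives claim 3. ∎

The proof of claims 1 and 2 also applies to the margin score. That score is then negative on all correct labels and positive on all wrong ones, which proves Remark 2.

To prove recovery, it suffices to show that each input has only finitely many steps with $b>0$. Each such step has the same positive value $a=\gamma_x\eta_x(c)$. We may therefore assume that $A_t$, the sum of the values of $a$ before step $t$, tends to infinity.

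**Gradient norm, any warm-up.** Suppose $\epsilon<1-r_0/\sqrt2$. Equivalently,
$$\kappa:=\frac{\rho r_0}{\sqrt2-r_0}<1.$$
Consider a step $t\ge T_0$ with $a>0$, and write $\Delta z=-a(\alpha+\xi)$ with $\alpha=r(z,c)$. If $b=0$, then $\xi=0$. If $b>0$, Lemma 1 gives $\|\xi\|\le\rho r_0$, and (4) gives $\|\alpha\|\ge\sqrt2-r_0$. In both cases $\|\xi\|\le\kappa\|\alpha\|$.

Since $\ell(\cdot,c)$ is $1$-smooth and $a\le1$,
$$\Delta\ell(z,c)\le-a\langle\alpha,\alpha+\xi\rangle+\frac a2\|\alpha+\xi\|^2\le-\frac a2(1-\kappa^2)\|\alpha\|^2.$$
The loss never increases, and each step with $b>0$ lowers it by a fixed amount. There are finitely many such steps.

**Loss, any warm-up.** Suppose $\epsilon<1/q$, so that $M^*:=\log(1/\rho)>\log(q-1)$. We have $\tanh(M^*/2)=(1-\rho)/(1+\rho)$. By (5) and (6), the next value of $M_y$ is at least
$$M_y+a(1+\rho)\big[\tanh(M^*/2)-\tanh(M_y/2)\big].$$
This expression is nondecreasing in $M_y$. While $M_y\le\log(q-1)$, it exceeds $M_y$ by at least a fixed positive multiple of $a$. So $M_y$ eventually stays at or above $\log(q-1)$. Then $p_y\le1/(1+e^{M_y})\le1/q$, and $y$ is never kept again.

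**Gradient norm, cold start.** Suppose $q>8$ and $\epsilon\le\frac12-6/\log(q/8)$. Using $e^v\le1+2v$ on $[0,1]$, together with $p_y\le p_c$ and $b\le a$, we get
$$\sum_jp_je^{\Delta z_j}\le1+4ap_c,\qquad \Delta z_c\ge a(1-2p_c).$$
Hence $\Delta\log p_c\ge a(1-6p_c)$, which is at least $a/4$ while $p_c<1/8$. So there is a first time $t^*\ge1$ with $p_c\ge1/8$. Before that time $\Delta p_c\ge ap_c/4$, and therefore $\sum_{t<t^*}ap_c\le4$.

The logits sum to zero, so $\sum_je^{z_j}\ge q$. Since $z_c\le A_t$, it follows that $A_{t^*}\ge\log(q/8)$. Summing (5) gives, at time $t^*$,
$$M_y\ge(1-\rho)A_{t^*}-8\ge(1-2\epsilon)\log(q/8)-8\ge4.$$

Thus $p_c\ge1/8$ and $p_y\le p_c/16$ for all $y\ne c$. By (2), every wrong label has $\|r\|\ge1$, so $b=0$. A step with $b=0$ decreases no margin, so both inequalities persist.

**Loss, cold start.** We show recovery whenever

$$\rho\le\tfrac18\qquad\text{and}\qquad27\rho\,q^{\rho/(1-4\rho)}\le1.\tag{7}$$

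For fixed $\kappa\in(0,1)$ and large $q$, this holds at $\epsilon=(1-\kappa)\log\log q/\log q$.

Put $u=1-p_c$ and
$$\Lambda=\log(p_c/u)=-\log\sum_{y\ne c}e^{-M_y}.$$
By (5), $\Delta M_y\ge a(u-2\rho)$ for every $y$, so $\Delta\Lambda\ge a(u-2\rho)$. The function $H=\Lambda+e^\Lambda$ is convex in $\Lambda$ and has derivative $1/u$. Hence
$$\Delta H\ge a(1-2\rho/u).$$

So $u$ is nonincreasing up to a first time $t^*\ge1$ at which $u\le4\rho$. Before $t^*$ there are two phases:

- While $u\ge1/2$, we have $-\log q\le H\le1$ and $\Delta H\ge(1-4\rho)a$.
- While $4\rho<u<1/2$, we have $1<H\le1/(2\rho)$ and $\Delta H\ge a/2$.

Counting the last step of each phase separately gives
$$A_{t^*}\le\frac{1+\log q}{1-4\rho}+\frac1\rho+2,\qquad\text{so}\qquad\rho A_{t^*}\le\frac{\rho\log q}{1-4\rho}+\frac32.$$

For wrong classes $y$ and $j$, equations (5) and (6) show that $|z_y-z_j|$ grows by at most $b\le\rho a$ per step. At time $t^*$, therefore,
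$$p_y\le e^{\rho A_{t^*}}\frac u{q-1}\le\frac{27\rho\,q^{\rho/(1-4\rho)}}q\le\frac1q.$$
So $b=0$. In a step with $b=0$, concavity of $\log p_y$ in $z$ gives
$$\Delta\log p_y\le a\langle e_y-p,e_c-p\rangle=a(\|p\|^2-p_c-p_y)\le0.$$
Thus $p_y\le1/q$ persists. ∎

### A.3 Proof of Theorem 2: Failure

Without filtering, (3) is gradient descent on the convex, $1$-smooth function $\mathrm{KL}(\eta_x\|p)$, whose infimum is zero. Hence $p\to\eta_x$. In all the runs below, nothing is dropped before $T_0$.

**Functions of the loss.** Let $s=h(p_y)$ and $\epsilon>1/q$. The level sets of $h$ are null. We can therefore choose $\epsilon'\in(1/q,\epsilon)$ such that $h(\epsilon')$ and $h(1-\epsilon')$ are both below the supremum of $h$ on $(1/q,1)$. Choose $P\in(1/q,1)$ with $h(P)$ larger than both.

Take one input with label proportions $(1-\epsilon',\epsilon',0,\dots,0)$ and speed $1$, and a second input with no noise. Give them masses in the ratio $1:\epsilon'$, so that the second has mass exactly $\bar\epsilon$.

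For large $T_0$, both scores of the unfiltered first input are below $h(P)$ at all $t\ge T_0$. For large $T_0$, the intermediate value theorem also gives a speed at which the second input has $p_c=P$ at time $T_0$. From then on the filter drops exactly the second input, which never moves again. The run does not recover.

**A common instance for the other three bounds.** Take inputs of masses $1-\epsilon$ and $\epsilon$, both with label proportions $\eta=(1-\epsilon,\epsilon,0,\dots,0)$. The first has speed $1$, so its unfiltered trajectory satisfies $\Delta z=\eta-p$.

It suffices to show that, along this trajectory, the score of label 2 stays below the score of the uniform prediction by a fixed gap for all $t\ge T_0$. Label 1 has a still lower score. If the second input is slow enough, its scores at time $T_0$ lie within half that gap of the uniform score. The filter then drops exactly the second input forever.

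**Gradient norm, any warm-up.** The score of label 2 tends to $\sqrt2(1-\epsilon)$. This is below $r_0$ when $\epsilon>1-r_0/\sqrt2$, so a large $T_0$ suffices.

For the cold starts, put $D=z_2-z_3$. Classes $3,\dots,q$ have equal logits. Lemma 1 gives $z_1\ge z_2$, and (6) gives $D\ge0$ by induction. Thus

$$\epsilon-p_2\le\Delta D\le\epsilon,\qquad p_2=e^Dp_3\le e^D/q.\tag{8}$$

**Gradient norm, cold start.** Let $q\ge30$ and $\epsilon=\frac12-\delta$, where $\delta=1/(120\log q)$. By (8), $\Delta D\ge1/5$ while $D\le\log(q/4)$. Since $p_2\le1/2$, we always have $\Delta D\ge-0.05$. Also $D_1=\epsilon$. It follows that
$$D\ge0.45\quad(t\ge1),\qquad D\ge\log(q/5)\quad(t\ge t_1:=\lceil5\log q\rceil).$$
In particular, $p_1+p_2\ge2/7$ for $t\ge t_1$.

The margin $M=z_1-z_2$ satisfies
$$\Delta M=2\delta-(p_1+p_2)\tanh(M/2).$$
Up to time $t_1$, we have $M\le2\delta t_1\le0.1$. This bound persists afterwards, because $M+2\delta-\frac27\tanh(M/2)$ is increasing in $M$ and is at most $0.1$ at $M=0.1$.

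For all $t\ge1$, then, $p_1\le1.11p_2$ and
$$p_2\ge\frac1{2.11+qe^{-0.45}}\ge\frac{1.4}q.$$
By (2), $\|r(z,2)\|^2\le1-0.89p_2\le1-1.2/q$, which is the required gap.

**Loss, cold start.** Let $\epsilon=(1+\kappa)\log\log q/\log q$, with $\kappa>0$ fixed and $q$ large. We need $\inf_{t\ge1}p_2>1/q$. Put
$$t_1=\lfloor\log(\epsilon q/4)\rfloor=(1-o(1))\log q.$$

For $t\le t_1$, (8) gives $p_2\le q^{\epsilon-1}\le q^{-1/2}$, and hence
$$(\epsilon-q^{-1/2})t\le D_t\le\epsilon t.$$
The inequality $p_2>1/q$ is equivalent to $(q-1)(e^D-1)>e^{z_1-z_3}-1$. For $1\le t\le t_1$, the left side is at least $(q-1)\epsilon/2$. The right side is below $e^t\le\epsilon q/4$, because $z_1-z_3\le t$. So the inequality holds at these finitely many steps.

After $t_1$, (8) shows that $D$ can decrease only when $D>\log(\epsilon q)$, and then by at most $1$. Therefore, for $t\ge t_1$,
$$D_t\ge D_{t_1}=(1+\kappa-o(1))\log\log q.$$

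Next put $u=1-p_1$ and $\Lambda=\log(p_1/u)$. Each margin $z_1-z_y$ increases by at most $2u-\epsilon$ per step, and so does $\Lambda$. Thus $\Lambda$ can increase only when $u>\epsilon/2$, and then by at most $2$. This gives $\Lambda\le\log(2/\epsilon)+2$, so $u\ge\epsilon/16$ at all times.

For $t\ge t_1$, we conclude that
$$p_2=\frac{u\,e^D}{e^D+q-2}\ge\frac{\epsilon\,e^{D_{t_1}}}{32q}\ge\frac{(\log q)^{\kappa-o(1)}}q\ge\frac2q.\qquad∎$$

### A.4 Proof of Theorem 3

Assume that properties 1 and 2 both fail. Fix $d$, and let $Q$ be the closed unit ball. Let $\mathcal K$ be the set of continuous fields on $Q$ that are uniform limits of fields $\lambda G$. Datasets can be replicated and concatenated, so $\mathcal K$ is a closed convex cone. We show that it contains every continuous field.

**Step 1: smoothing.** Let $\mathcal F$ be the set of convolutions $f=F_{\mathbf y}*\varphi$, where $\varphi$ is a smooth, compactly supported probability density. Each $f$ is smooth, and it and each of its derivatives are bounded.

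We claim that the sums
$$h^N\sum_{\xi\in h\mathbb Z^N}\varphi(\xi)F_{\mathbf y}(z-\xi)$$
converge to $f(z)$ as $h\to0$, uniformly on compact sets. Each half-open cell of the grid $h\mathbb Z^N$ contains exactly one point $z-\xi$. So the error is at most $O(h)$ plus a constant times $h^N\sum\operatorname{osc}F_{\mathbf y}$, where the sum runs over the cells meeting a fixed compact set. This tends to zero by Lebesgue's criterion for Riemann integrability.

Consequently, $\theta\mapsto W^\top f(W\theta+o)$ belongs to $\mathcal K$ for all $W$, $o$ and $f\in\mathcal F$.

Suppose that $\mathcal K$ misses some continuous field. By the Hahn–Banach and Riesz theorems, there is a nonzero $\mathbb R^d$-valued measure $\sigma$ on $Q$ such that

$$\int\big\langle W^\top f(W\theta+o),\,d\sigma(\theta)\big\rangle\ge0\qquad\text{for all }W,\ o\text{ and }f\in\mathcal F.\tag{9}$$

**Step 2: $\sigma$ is divergence-free.** Fix $u\in\mathbb R^d$ and put
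$$c_j=\int\langle u,\theta\rangle^j\,\langle u,d\sigma\rangle.$$
Suppose some $c_j$ is nonzero, and take the least such $j$.

For $a,o\in\mathbb R^N$ and $f\in\mathcal F$, let $\chi(v)=\langle a,f(o+va)\rangle$. Apply (9) with $W=t\,au^\top$, $t>0$, and offset $o+va$. This gives
$$\int\chi(v+t\langle u,\theta\rangle)\,\langle u,d\sigma\rangle\ge0.$$
Taylor expansion as $t\downarrow0$ shows that $c_j\chi^{(j)}(v)\ge0$ for all $v$, $a$, $o$ and $f$. There are three cases.

- If $j=0$, take $v=0$ and replace $a$ by $-a$. Every $f$ vanishes.
- If $j=1$, the quantities $a^\top Df(o)\,a$ all have the same weak sign.
- If $j\ge2$, then $\chi^{(j-2)}$ is bounded and either convex or concave, so it is constant. Then $\chi$ is a bounded polynomial, and $a^\top Df(o)\,a=0$.

In each case, all $f$ or all $-f$ are monotone. Letting $\varphi$ shrink to a point mass gives property 2, a contradiction.

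So all $c_j$ vanish, for every $u$. With $\hat\sigma(u)=\int e^{i\langle u,\theta\rangle}d\sigma$, this says

$$u^\top\hat\sigma(u)=0\qquad\text{for all }u.\tag{10}$$

**Step 3: reduction to the plane.** Since $\sigma\ne0$, there are $u,u'\in\mathbb R^d$ with $u'^\top\hat\sigma(u)\ne0$. Let $U$ be the matrix with rows $u$ and $u'$. Let $\sigma'$ be the image of the $\mathbb R^2$-valued measure $U\sigma$ under the map $\theta\mapsto U\theta$. Its Fourier transform is $\xi\mapsto U\hat\sigma(U^\top\xi)$. This is nonzero at $\xi=e_1$, and (10) shows that $\sigma'$ is divergence-free.

Convolving $\sigma'$ with a narrow, smooth, compactly supported probability density gives a nonzero, smooth, compactly supported, divergence-free field on the plane. Such a field equals $(\partial_2\psi,-\partial_1\psi)$ for some nonzero $\psi\in C_c^\infty(\mathbb R^2)$.

A bounded field with zero distributional curl is the gradient of a Lipschitz function. Since property 1 fails, some $f\in\mathcal F$ therefore has a nonsymmetric Jacobian at some point $o$. Choose $B\in\mathbb R^{N\times2}$ so that the planar field $\tilde f(v)=B^\top f(Bv+o)$ has curl $\omega=\partial_1\tilde f_2-\partial_2\tilde f_1$ with $\omega(0)\ne0$.

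For $R\in\mathbb R^{2\times2}$ and $v\in\mathbb R^2$, apply (9) with $W=BRU$ and offset $Bv+o$:
$$\int\big\langle R^\top\tilde f(Rx+v),\,d\sigma'(x)\big\rangle\ge0.$$
A translation of $x$ can be absorbed into $v$, so this inequality survives the convolution. Integration by parts then gives

$$\det R\cdot I(R,v)\ge0,\qquad\text{where}\quad I(R,v)=\int\omega(Rx+v)\,\psi(x)\,dx.\tag{11}$$

**Step 4: reflection.** Let $R$ be invertible. For each fixed $x$, the point $Ox$ has the same distribution when $O$ is a uniformly random rotation as when it is a uniformly random reflection. So the two averages of $I(RO,v)$ are equal.

By (11), $I(RO,v)$ has one weak sign on rotations and the opposite one on reflections. Both averages must therefore vanish, and continuity gives $I(R,v)=0$. Invertible matrices are dense, so $I$ vanishes identically.

Since $\psi\ne0$, there are a vector $\xi$ and a least $j$ with $\int\langle\xi,x\rangle^j\psi(x)\,dx\ne0$. Expanding $I(t\,a\xi^\top,v)=0$ in $t$ shows that $\partial_a^j\omega=0$ for every direction $a$. So $\omega$ is a bounded polynomial on every line, and it equals the nonzero constant $\omega(0)$.

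Green's theorem on a disc of radius $\varrho$ now gives
$$\pi\varrho^2|\omega(0)|\le2\pi\varrho\sup\|\tilde f\|,$$
which is false for large $\varrho$. Hence $\mathcal K$ contains every continuous field. ∎

### A.5 Proof of Theorem 4

We use two published results.

- A bounded map $\mathbb R^N\to\mathbb R^N$ that is monotone outside a null set has locally bounded variation (Alberti and Ambrosio, 1999, Section 5).
- If $F$ has locally bounded variation, the singular part $D^sF$ of its derivative has a density with respect to $|D^sF|$ that has rank one at $|D^sF|$-almost every point (Alberti, 1993).

**Part (a).** We first show that property 2 of Theorem 3 implies property 1 for a selection rule. Suppose $F=\pm F_{\mathbf y}$ is monotone. On an open set of full measure, $F$ is locally the gradient of a signed sum of losses. So the absolutely continuous part of $DF$ is symmetric.

By monotonicity, $a^\top DF\,a$ is a nonnegative measure for each $a$. The density of the singular part is therefore a rank-one matrix with a nonnegative quadratic form. Such a matrix is symmetric. Hence $DF$ is symmetric and $F$ is a gradient.

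If the rule is not universal, Theorem 3 now gives a Lipschitz function $\Phi$ with
$$d\Phi=\sum_iw_i\,d\ell(z_i,y_i)\quad\text{almost everywhere.}$$
The map $z\mapsto(\ell(z,y),(z_j)_{j\ne y})$ is a diffeomorphism from $\mathbb R^q$ onto $(0,\infty)\times\mathbb R^{q-1}$. Use these coordinates for each example. Then $\Phi$ is locally Lipschitz, and its derivatives in all coordinates other than the losses vanish almost everywhere. So $\Phi$ is a function $\Psi$ of the losses, with $\nabla\Psi=w$ almost everywhere.

**Part (b).** Ties form a closed null set, so the ranking is a selection rule. Suppose it is not universal, and give all examples the same label $y$. Since $\sum_i\partial_i\Psi=m-j$ almost everywhere,
$$\Psi(\boldsymbol\ell+t\mathbf1)=\Psi(\boldsymbol\ell)+(m-j)t.$$
Near the loss vector of a batch without ties, $\Psi$ is affine with gradient $w$. We obtain:

$(\ast)$ *Two batches without ties whose loss vectors differ by a multiple of $\mathbf1$ have the same selection.*

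Suppose $z$ and $z'$ have the same loss but $s(z,y)<s(z',y)$. By continuity, we can give examples $2,\dots,m$ distinct scores strictly between these values. Example 1 is then kept at $z$ and dropped at $z'$, contradicting $(\ast)$. So $s=h(\ell)$ for a continuous function $h$ with null level sets.

Suppose $h$ is not monotone. Then it rises between the endpoints of one interval and falls between the endpoints of another. By continuity, we may take both lengths to be multiples of some $\delta>0$. Subdividing gives $v$ and $v'$ with
$$h(v+\delta)>h(v),\qquad h(v'+\delta)<h(v').$$
Take a batch with losses $(v+\delta,v+\xi_2,\dots,v+\xi_m)$, and another with $v'$ in place of $v$. For almost all small $\xi_i$, neither has ties. Example 1 is dropped from the first batch and kept in the second, again contradicting $(\ast)$. So $h$ is monotone, and strictly so because its level sets are null.

Conversely, let $h$ be strictly monotone. The kept set attains the minimum, or the maximum, of $\sum_{i\in S}\ell_i$ over $|S|=m-j$. Along a smooth curve in $\theta$, this extremum is Lipschitz. Wherever it is differentiable, its derivative equals that of every set attaining it. So $G$ has zero circulation around the unit circle and cannot approximate the field $(-\theta_2,\theta_1)$. ∎

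### A.6 Proof of Corollary 2

By Theorem 2, the score is not a function of the loss. Theorem 4(b) settles the case of fixed batches.

For the other cases, choose $z$, $z'$ and $y$ with $\ell(z,y)=\ell(z',y)$, and a number $s_0$ with $s(z,y)<s_0<s(z',y)$. Consider the selection rule $w=\mathbf1\{s\le s_0\}$ with batch size one. It equals $1$ near $z$ and $0$ near $z'$, so it is not almost everywhere a function of the loss. By Theorem 4(a), it is universal.

Take any dataset for this rule, with update $G_0$. Append filler examples with Jacobian zero and score $s_0$, until the original examples have a small share $\zeta$. The fillers contribute no gradient, and ties favor the original examples.

- For the full batch, take $\zeta<\min\{\tau,1-\tau\}$. The cut falls among the fillers, so the update is exactly $\zeta G_0$.
- In a random batch with exactly one original example, that example is kept if and only if $s\le s_0$. Two or more originals occur with probability $O(\zeta^2)$. So the expected update is $m\zeta\,(G_0+O(\zeta))$, uniformly in $\theta$.

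This proves universality in both cases.

Finally, take $d=2$ and a dataset for which $-\lambda G$ is within $0.01$ of the field
$$(-\theta_2,\theta_1)+\big(\tfrac14-\|\theta\|^2\big)\theta.$$
Consider the annulus $\frac14\le\|\theta\|\le\frac34$. Near both boundary circles, the radial component of $-\lambda G$ points into the annulus and is bounded away from zero. Throughout the annulus, its counterclockwise component is at least $0.24$.

For small enough steps, the annulus is therefore invariant, and each step advances the polar angle by at least a constant times $\gamma_t$. Since $\sum_t\gamma_t=\infty$, the iterates circle forever, with $\|G(\theta_t)\|\ge0.24/\lambda$. ∎
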